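\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\sC}{\mathscr C}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title[A computational threshold for kernel PCA preimages]{A sharp computational threshold for kernel PCA preimages}
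\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel PCA denoises the direction of an extreme observation by projecting its feature vector and mapping the result back to the sphere. The last step is a nonconvex problem, usually handed to a local method. We determine when it can be solved globally in high dimension. The answer is governed by the \emph{fit}, the cosine of the angle between the projected vector and the closest feature vector. For every continuous radial kernel that is positive definite in all dimensions we find an explicit threshold $\tau_*$. Above it, the preimages can be located to accuracy $\vep$ in time polynomial in the sample size, the dimension and $1/\vep$. Below it, locating a preimage is NP-hard even to constant accuracy and with two principal components. The threshold is less than one exactly when the kernel is four times differentiable. For the Gaussian kernel $e^{-\gamma|x|^2}$ it equals $(1+2\gamma)^{-1/2}$, and we also find the critical exponent with which the cost diverges near it.
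\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The dependence between the components of a heavy-tailed random vector is summarized by the directions of its largest observations \citep{resnick2007}. These directions are few and they lie on a sphere whose dimension may be large. This has prompted extremal versions of principal component analysis \citep{cooley2019,drees2021} and of clustering \citep{janssen2020}. \citet{ads2022} proposed a nonlinear alternative based on kernel PCA \citep{scholkopf1998,mika1998}. Each direction is lifted to a Hilbert space, projected on a few principal components, and replaced by its \emph{preimage}, the point of the sphere whose lift is closest to the projection. They analyzed the kernel matrix under a linear factor model, and showed by simulation that preimages reveal clusters and low-dimensional structure.

A preimage is the global maximizer of a signed sum of kernels. \citet[Section~5]{ads2022} point out that this maximization is a concern in high dimension, and they carry it out by projected gradient steps. Other approaches include the fixed point iteration of \citet{mika1998}, multidimensional scaling \citep{kwok2004} and regression \citep{bakir2004}; see the survey of \citet{honeine2011} and the recent preprint of \citet{nkonzi2026}, whose full text we have not been able to consult. We are not aware of an earlier result that says when the global preimage can be found in time polynomial in the dimension.

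The closest results concern neighboring problems. For the mode of a kernel density estimate, where all coefficients are positive, \citet{lee2021} and \citet{luo2023} give approximation schemes whose cost in high dimension is exponential in $1/\vep$. The second paper also proves NP-hardness for the box kernel. Maximizing a polynomial on the sphere is NP-hard \citep{nesterov2003,hillar2013}, and additive approximation schemes are again exponential in $1/\vep$ \citep{delavega2005}. Closest in spirit is the work of \citet{bakshi2024} on the product state nearest to a given quantum state. They obtain a fully polynomial algorithm when the optimal fidelity exceeds $5/6$, prove hardness in general, and ask how far the constant can be lowered.

In this paper we find the exact boundary for the preimage problem on the sphere. On the sphere, a radial kernel that is positive definite in all dimensions has the form $\E\langle x,y\rangle^J$ for an integer-valued random variable $J$. The boundary lies where the fit equals
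\[
\tau_*=\Bigl(\frac{\var J}{\E J^2}\Bigr)^{1/2},
\]
with $\tau_*=1$ if $\E J^2=\infty$. For fits above $\tau_*$ we give a deterministic, fully polynomial algorithm. It makes no assumption on how the data were generated. For fits below $\tau_*$ it is NP-hard even to produce a list of points of which one is within a small constant distance of a preimage. The hard instances are actual kernel PCA instances, with any fixed number $m\ge2$ of components and a constant eigenvalue gap. With one component and a smooth kernel there is a lower threshold, which we also determine.

For the Gaussian kernel with $\gamma=1$, the default in \citet{ads2022}, it follows that the preimage of a point is tractable once the retained components explain more than one third of its squared feature norm. For the exponential and Mat\'ern $3/2$ kernels, no fit short of one makes the problem tractable in the worst case. For the Mat\'ern $5/2$ kernel a sufficiently good fit does.

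The threshold comes from the radial derivative of the objective. The role of this derivative in shifting the Hessian on a sphere is familiar from the theory of random landscapes \citep{auffinger2013}. We show that it must be positive at a maximizer when the fit exceeds $\tau_*$, and that it can vanish at fits arbitrarily close to $\tau_*$. When it is positive, a Lyapunov--Schmidt reduction leaves only boundedly many directions to be searched. We find those directions as in the multilinear singular value decomposition \citep{delathauwer2000}, and treat the others by an iteration like that of \citet{mika1998}. When the derivative vanishes, the maximizers can fill a whole subsphere, and a slight change in the data writes a clique problem onto it. Here we use the theorem of \citet{motzkin1965}, regularized as in \citet{bomze1997}.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:insights} describes the objective on the two sides of the threshold. The main theorems are stated in Section~\ref{sec:main} and applied to extremal samples in Section~\ref{sec:extremes}. Their proofs occupy the Appendix.

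\section{Background on the preimage problem}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm and $\bbS$ for the unit sphere of $\RR^d$, $d\ge2$. Throughout, the kernel is $R(x-y)$, where
\[
R(x)=\int_{[0,\infty)}e^{-t|x|^2}\,\nu(dt)
\]
for a fixed probability measure $\nu\neq\delta_0$. By \citet{schoenberg1938}, these are all the nonconstant continuous radial functions with $R(0)=1$ that are positive definite in every dimension. For $x,y\in\bbS$ we have $R(x-y)=k(\langle x,y\rangle)$, where
\begin{equation}\label{e:k}
k(s)=\int e^{2t(s-1)}\,\nu(dt)=\sum_{j\ge0}a_js^j=\E s^J .
\end{equation}
Here $a_j=\PP(J=j)$, and $J$ is Poisson with mean $2t$ given $t\sim\nu$. All the $a_j$ are positive, and so are all derivatives of $k$ on $(-1,1)$.

It is convenient to realize the feature map on the closed unit ball as
\[
\phi(x)=\bigl(\sqrt{a_j}\,x^{\otimes j}\bigr)_{j\ge0}\in\cF=\bigoplus_{j\ge0}\mathrm{Sym}^j(\RR^d),
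\]
so that $\langle\phi(x),\phi(y)\rangle=k(\langle x,y\rangle)$. For points of $\bbS$ these are the inner products of the reproducing kernel Hilbert space of $R$. Interior points serve only as a tool. We regard $f\in\cF$ as the function $f(v)=\langle f,\phi(v)\rangle$, so that $|f(v)|\le\|f\|$ on the ball.

\begin{definition}
A kernel expansion is a nonzero vector $f=\sum_{i=1}^nc_i\phi(x_i)$ with $x_i\in\bbS$ and $c_i\in\RR$. A preimage of $f$ is a minimizer of $\|\phi(v)-f\|$ over $\bbS$, or equivalently a maximizer of $f(v)$. An $\vep$-preimage is a point $v\in\bbS$ with $f(v)\ge\max_\bbS f-\vep\|f\|$. The fit of $f$ is
\[
\fit(f)=\max_{v\in\bbS}f(v)/\|f\| .
\]
\end{definition}

Given a sample $x_1,\dots,x_n\in\bbS$, let $\lambda_1\ge\lambda_2\ge\cdots$ and $\varphi_1,\varphi_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\sC_n=n^{-1}\sum_i\phi(x_i)\otimes\phi(x_i)$. Suppose that $\lambda_m>0$, and let $\cP_m$ be the orthogonal projection on the span of $\varphi_1,\dots,\varphi_m$. A kernel PCA preimage of $w\in\bbS$ is a preimage of
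\begin{equation}\label{e:kpca}
\cP_m\phi(w)=\sum_{i=1}^nc_i\phi(x_i),\qquad c_i=\frac1n\sum_{j=1}^m\frac{\varphi_j(w)\varphi_j(x_i)}{\lambda_j}.
\end{equation}
When $m=1$ all the $c_i$ are positive, by the Perron--Frobenius theorem.\footnote{We use the orthogonal projection, as in \citet{mika1998}. The formula displayed in \citet{ads2022} weights the $j$th component by $\lambda_j$. Our algorithms accept any kernel expansion and so cover both versions. The two versions have the same preimages when $m=1$. For $m\ge2$ our lower bound concerns the orthogonal projection.}

\begin{definition}
Let $\tau_1=\sqrt{a_0}$. Let $\tau_*=(\var J/\E J^2)^{1/2}$ if $\E J^2<\infty$, and $\tau_*=1$ otherwise. A kernel expansion $f$ has margin $\delta>0$ if $\fit(f)\ge\tau_*+\delta$, or if its coefficients are nonnegative and $\fit(f)\ge\tau_1+\delta$.
\end{definition}

The second moment inequality gives $\tau_1\le\tau_*$. Moreover, $\tau_*<1$ if and only if $\int t^2\,\nu(dt)<\infty$, that is, if and only if $R$ is four times differentiable at the origin.

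\begin{example}\label{ex:kernels}
For $R(x)=e^{-\gamma|x|^2}$ the variable $J$ is Poisson with mean $2\gamma$, so
\[
\tau_1=e^{-\gamma},\qquad\tau_*=(1+2\gamma)^{-1/2}.
\]
If $R(0)-R(x)\sim c|x|^\theta$ at the origin with $\theta<2$, as for the exponential kernel, then $\tau_*=1$. A Mat\'ern kernel has $\tau_*<1$ exactly when its smoothness parameter exceeds~$2$.
\end{example}

\section{Some insights into the preimage objective}\label{sec:insights}

\subsection{Fits above the threshold}

Assume in this subsection that $\E J^2<\infty$, and let $f$ be a kernel expansion with $\|f\|=1$. Put $T_j=\sum_ic_ix_i^{\otimes j}$. Square brackets denote contraction of a symmetric tensor with vectors, and $v^j$ inside them stands for $j$ copies of $v$. Then
\[
f(v)=\sum_{j\ge0}a_jT_j[v^j],\qquad\sum_{j\ge0}a_j\|T_j\|^2=1 .
\]
The function $f$ is continuously differentiable on the closed ball, and $|\nabla f|\le(\E J^2)^{1/2}$ there by the Cauchy--Schwarz inequality. With $\bar k(s)=(k(s)-k(0))/s$, extended continuously to $s=0$, define the $d\times d$ matrix
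\begin{equation}\label{e:M}
M=\sum_{i,l=1}^nc_ic_l\,\bar k(\langle x_i,x_l\rangle)\,x_ix_l^\top,\qquad\text{so that}\qquad u^\top Mu=\sum_{j\ge1}a_j\|T_j[u]\|^2 .
\end{equation}
It is positive semidefinite, with trace $1-a_0T_0^2$. Let $\mu$ be the sum of all its eigenvalues except the largest.

\begin{proposition}\label{pr:radial}
Suppose that $f$ has margin $\delta$, and let $v^*$ be a preimage of $f$. Then $\nabla f(v^*)=\Lambda v^*$ with
\[
\Lambda\ge c_0(\delta+\mu),\qquad c_0=\tfrac12\min\{\E J,\ \sd J,\ \sqrt{a_0}\}.
\]
\end{proposition}

\begin{proof}
The gradient is radial because $v^*$ maximizes $f$ on $\bbS$. Put $t_j=T_j[(v^*)^j]$. Then $f(v^*)=\E t_J$ and $\Lambda=\E(Jt_J)$. Since $\|T_j[v^*]\|\ge|t_j|$,
\[
\mu\le\tr M-(v^*)^\top Mv^*\le\sum_{j\ge0}a_j\bigl(\|T_j\|^2-t_j^2\bigr)=1-\E t_J^2 .
\]
Suppose first that $f(v^*)\ge\tau_*+\delta$. Then $\var t_J\le1-\tau_*^2-\mu$, and so
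\[
\Lambda=f(v^*)\,\E J+\cov(J,t_J)\ge(\tau_*+\delta)\,\E J-\sqrt{1-\tau_*^2-\mu}\;\sd J .
\]
The square root is at most $\sqrt{1-\tau_*^2}-\mu/2$, and $\tau_*\E J=\sqrt{1-\tau_*^2}\,\sd J$ by the definition of $\tau_*$. Hence $\Lambda\ge\delta\,\E J+\frac12\mu\,\sd J$.

Suppose now that all $c_i\ge0$ and $f(v^*)\ge\tau_1+\delta$. Convexity of $k$ gives $sk'(s)\ge k(s)-a_0$. With $s_i=\langle x_i,v^*\rangle$ we get
\[
\Lambda=\sum_ic_is_ik'(s_i)\ge f(v^*)-a_0T_0 .
\]
Since $a_0T_0^2=1-\tr M\le1-\mu$, we have $a_0T_0\le\tau_1(1-\mu/2)$. Hence $\Lambda\ge\delta+\frac12\tau_1\mu$.
\end{proof}

For $r\ge1$, let $U$ be the span of $r$ leading eigenvectors of $M$, with $U=\RR^d$ if $r\ge d$. Let $Q$ be the orthogonal projection on $U^\perp$, and let $\sigma^2$ be the largest eigenvalue of $QMQ$. Then $\sigma^2\le\mu/r$, so Proposition~\ref{pr:radial} yields
\begin{equation}\label{e:sigma}
\sigma\le\sqrt{\frac{\mu+\delta}{r}}\le\frac{\Lambda}{c_0\sqrt{r\delta}} .
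\end{equation}
Thus, for an $r$ that does not depend on $n$ or $d$, the dependence of $f$ on the directions in $U^\perp$ is weak compared with $\Lambda$. This will allow us to solve $Qv=Q\nabla f(v)/\Lambda$ by iteration once $\Lambda$ and the component of $v$ in $U$ have been guessed.

\subsection{Fits below the threshold}

We now drop the assumption on $\E J^2$. The next result exhibits vectors with fit arbitrarily close to $\tau_*$ whose maximizers fill a sphere of dimension $d-2$.

\begin{proposition}\label{pr:ring}
Let $\tau<\tau_*$. There are rationals $0<\rho_1<\rho_2<1$ and reals $\beta_1>0>\beta_2$ with the following properties. For a unit vector $e$ in any dimension, let
\[
g=\beta_1\phi(\rho_1e)+\beta_2\phi(\rho_2e),\qquad F(t)=\beta_1k(\rho_1t)+\beta_2k(\rho_2t),
\]
so that $g(v)=F(\langle v,e\rangle)$. Then $F(\rho_1)=F(\rho_2)=k(0)$. The function $F$ has a unique maximizer $t_0$ on $[-1,1]$, this maximizer lies in $(\rho_1,\rho_2)$, and $F(t_0)>\tau\|g\|$.
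\end{proposition}

\begin{proof}
Take any $0<\rho_1<\rho_2<1$. The matrix $(k(\rho_a\rho_b))_{a,b=1,2}$ is positive definite, so the equations $F(\rho_1)=F(\rho_2)=k(0)$ determine $(\beta_1,\beta_2)$. The solution is a positive multiple of
\[
\bigl(k(\rho_2^2)-k(\rho_1\rho_2),\ k(\rho_1^2)-k(\rho_1\rho_2)\bigr),
\]
whence $\beta_1>0>\beta_2$. By Rolle's theorem, $F'(t_0)=0$ for some $t_0\in(\rho_1,\rho_2)$.

Write $F'(t)=\sum_{j\ge1}ja_jb_jt^{j-1}$ with $b_j=\beta_1\rho_1^j+\beta_2\rho_2^j$. The sequence $b_j/\rho_1^j$ decreases strictly to $-\infty$, so $F'(t_0)=0$ forces $b_1>0$. If $j_0$ is the last index with $b_j>0$, then $t^{1-j_0}F'(t)$ is strictly decreasing on $(0,1]$. Hence $F'>0$ on $(0,t_0)$ and $F'<0$ on $(t_0,1]$. For $t\le0$ we have $k'(\rho_2t)\le k'(\rho_1t)$, so $F'(t)\ge b_1k'(\rho_1t)>0$. Thus $t_0$ is the unique maximizer.

It remains to choose $\rho_1$ and $\rho_2$. The vector $g$ lies in the plane spanned by $\phi(\rho_1e)$ and $\Delta=\phi(\rho_2e)-\phi(\rho_1e)$, and it is orthogonal to $\Delta$. Therefore
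\[
\frac{F(t_0)^2}{\|g\|^2}\ge\frac{F(\rho_1)^2}{\|g\|^2}=\|\phi(\rho_1e)\|^2-\frac{\langle\phi(\rho_1e),\Delta\rangle^2}{\|\Delta\|^2}.
\]
As $\rho_2\downarrow\rho_1=\rho$, the right side tends to
\[
\E\rho^{2J}-\frac{(\E J\rho^{2J})^2}{\E J^2\rho^{2J}} .
\]
This tends to $\tau_*^2$ as $\rho\uparrow1$. If $\E J^2<\infty$, that follows from monotone convergence. Otherwise the denominator diverges, while $\E J\rho^{2J}\le L+(\E J^2\rho^{2J})^{1/2}\,\PP(J>L)^{1/2}$ for every $L$, so the fraction tends to zero.
\end{proof}

The identities $F(\rho_1)=F(\rho_2)=k(0)$ are the link with kernel PCA. They say that, for any unit vector $w\perp e$, the vector $g$ is the projection of $\phi(w)$ on the span of $\phi(\rho_1e)$ and $\phi(\rho_2e)$. In high dimension this span is nearly the leading eigenspace of a sample made of two concentric shells around $e$.

\section{The complexity of kernel PCA preimages}\label{sec:main}

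In upper bounds we count arithmetic operations, square roots, evaluations of $k$ and $k'$, and the diagonalization of one $d\times d$ matrix. Lower bounds refer to Turing machines with rational input. We begin with the tractable side.

\begin{theorem}\label{thm:above}
Suppose that $\E J^2<\infty$, and let $\delta\in(0,1)$. There are constants $r$ and $C$, depending only on $R$ and $\delta$, and a deterministic algorithm with the following property. Given $\vep\in(0,1/2)$ and a kernel expansion $f$ with margin $\delta$, it returns, in time $\poly(n,d)\,(C/\vep)^{r+2}$, a list of at most $(C/\vep)^{r+1}$ points of $\bbS$ such that

{\rm(i)} every preimage of $f$ is within distance $\vep$ of a point of the list;

{\rm(ii)} the point of the list with the largest value of $f$ is an $\vep$-preimage.

\noindent If $\E J^3<\infty$, one may take $C$ depending only on $R$, and $r\le C/\delta$.
\end{theorem}

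The answer in (i) is a list because distant points may have equal, or nearly equal, values of $f$. Its length does not depend on $n$ or $d$. Below the threshold both conclusions are out of reach, even if the list may have polynomial length.

\begin{theorem}\label{thm:below}
Fix $m\ge1$. Let $\tau<\tau_1$ if $m=1$, and $\tau<\tau_*$ if $m\ge2$. There is $\vep_0>0$, depending only on $R$, $m$ and $\tau$, with the following property. Consider samples of rational points $x_1,\dots,x_n\in\bbS$ such that $\lambda_m-\lambda_{m+1}\ge\vep_0$ and $f=\cP_m\phi(x_n)$ has fit at least $\tau$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm performs either of the following tasks on all such samples:

{\rm(i)} return a list containing a point within distance $\vep_0$ of some preimage of $f$;

{\rm(ii)} return a $(1/n)$-preimage of $f$.

\noindent For $m\ge2$ this remains true for samples with nonnegative coordinates.
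\end{theorem}

Together, the two theorems show that the threshold for kernel PCA with any fixed $m\ge2$ is exactly $\tau_*$, for every kernel. If $\E J^2<\infty$, the threshold for $m=1$ is exactly $\tau_1$. We do not know the threshold for $m=1$ when $\E J^2=\infty$.

The contrast is not caused by the two models of computation. The proof of Theorem~\ref{thm:above} uses $U$ only through \eqref{e:sigma}, which leaves a slack of $\delta/r$ in $\sigma^2$, and its iteration is a contraction. Both tolerate rounding. The expansion \eqref{e:kpca} is also well conditioned when the eigenvalue gap is bounded below, since $\sum_i|c_i|\le1/\lambda_m$ and $\|f\|\ge|\varphi_1(w)|\ge k(-1)$. On such samples the algorithm therefore runs in polynomial time on a Turing machine, provided that $k$ and $k'$ are computable in polynomial time.

For the Gaussian kernel we can improve the dependence on $\vep$ exponentially, and we can describe how the cost diverges at the threshold. Recall that the exponential time hypothesis asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$.

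\begin{theorem}\label{thm:gauss}
Let $R(x)=e^{-\gamma|x|^2}$.

{\rm(i)} There are $C=C(\gamma)$ and a deterministic algorithm that, given $\delta\in(0,1)$, $\vep\in(0,1/4]$ and a kernel expansion with margin $\delta$, finds an $\vep$-preimage in time
\[
\poly(n,d)\,\bigl(\log_2(1/\vep)\bigr)^{C/\delta}.
\]

{\rm(ii)} Let $\gamma$ be rational and assume the exponential time hypothesis. There is $c=c(\gamma)>0$ such that no algorithm performs this task in time $2^{c/\delta}$ times a fixed polynomial in $1/\vep$ and the length of the input.
\end{theorem}

The instances behind (ii) are general kernel expansions, and on them $\vep$ is a power of $\delta$, up to a constant factor. At that accuracy the two bounds are $2^{c/\delta}$ and $2^{O(\delta^{-1}\log\log(1/\delta))}$, apart from polynomial factors. In this sense the critical exponent equals one. We have not optimized the constants. They are large, and we do not claim that the algorithms are practical as they stand.

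\section{Applications to multivariate extremes}\label{sec:extremes}

The margin can be certified before any optimization is done. Evaluating $\cP_m\phi(w)$ at $w$ shows that
\[
\fit\bigl(\cP_m\phi(w)\bigr)\ge\|\cP_m\phi(w)\| .
\]
For the Gaussian kernel, Theorems~\ref{thm:above} and~\ref{thm:gauss}(i) therefore apply to every $w$ for which $\|\cP_m\phi(w)\|^2$ exceeds $1/(1+2\gamma)$ by a fixed amount. The average of $\|\cP_m\phi(x_i)\|^2$ over the sample is $\lambda_1+\dots+\lambda_m$. By Markov's inequality, for $0<\tau<1$,
\begin{equation}\label{e:scree}
\frac1n\,\#\bigl\{i:\fit\bigl(\cP_m\phi(x_i)\bigr)<\tau\bigr\}\le\frac{1-\lambda_1-\dots-\lambda_m}{1-\tau^2}.
\end{equation}
So the screeplot that is used to choose $m$ also bounds the share of possibly difficult preimages.

We apply this to the linear factor model $X=AZ$ of \citet{ads2022}. Here $A$ is a nonnegative $d\times p$ matrix, and $Z$ has independent, identically distributed, nonnegative entries with $\PP(Z_1>z)\sim c_\alpha z^{-\alpha}$. We fix $p$ and the law of $Z$, and we keep the column norms of $A$ in a fixed compact subset of $(0,\infty)$. The dimension is unrestricted, and the columns need not be separated.

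\begin{proposition}\label{pr:lfm}
Suppose that at least $(1-\eta)n$ of the points $x_1,\dots,x_n$ have the law of $X/|X|$ given $|X|>u$, the others being arbitrary. Let $m\ge p$ and $0<\tau<1$. Then the expectation of the left side of \eqref{e:scree} is at most $(\eta+o(1))/(1-\tau^2)$ as $u\to\infty$, uniformly in $n$, $d$ and $A$.
\end{proposition}

\begin{proof}
Write the columns of $A$ as $w_ls_l$ with $w_l>0$ and $s_l\in\bbS$. The range of $\cP_m$ minimizes the mean squared residual among subspaces of dimension at most $m$. Comparing it with the span of the $\phi(s_l)$ gives
\[
1-\lambda_1-\dots-\lambda_m\le\frac1n\sum_{i=1}^n\min_l\bigl(1-R(x_i-s_l)^2\bigr).
\]
If $l$ maximizes $w_lZ_l$, then $\bigl|X/|X|-s_l\bigr|\le2\sum_{j\ne l}w_jZ_j/|X|$. When $|X|>u$, this distance can exceed a given $b>0$ only if two of the $w_jZ_j$ exceed $bu/(2p)$. That event has probability $O(u^{-2\alpha})$. On the other hand, $\PP(|X|>u)\ge\PP(w_1Z_1>u)\ge cu^{-\alpha}$ for large $u$. Since $b$ is arbitrary and $R$ is continuous, each uncontaminated term of the sum has expectation $o(1)$. Each remaining term is at most one.
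\end{proof}

For the Gaussian kernel with $\gamma=1$ we may take $\tau^2$ just above $1/3$. On average, all but a proportion of about $3\eta/2$ of the extremes then have preimages computable in polynomial time, whatever the dimension and the nature of the contamination. Some restriction on the number of factors is natural here. For $m\ge2$ each hard sample of Theorem~\ref{thm:below} consists of nonnegative unit vectors, so its empirical measure is the angular measure of the linear factor model with those vectors as columns.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:above}}

Normalize $f$ so that $\|f\|=1$, and let $v^*$ be any preimage. We keep the notation of Section~\ref{sec:insights}. Put
\[
A_L=\bigl(\E J^3\one\{J\le L\}\bigr)^{1/2},\qquad B_L=\bigl(\E J^2\one\{J>L\}\bigr)^{1/2}.
\]
Choose $L\ge1$ with $B_L\le c_0\delta/100$, taking $L=\infty$ if $\E J^3<\infty$. Let $r=\lceil(100A_L/c_0)^2/\delta\rceil$. By Proposition~\ref{pr:radial} and \eqref{e:sigma},
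\begin{equation}\label{e:small}
B_L\le\Lambda/100,\qquad A_L\sigma\le\Lambda/100 .
\end{equation}

\emph{Step 1: a modified gradient.} The radial part of $\nabla f$ need not be uniformly Lipschitz when $\E J^3=\infty$, so we remove it from the terms of high degree. For $v\in\bbS$ define
\[
V(v)=\sum_{1\le j\le L}a_j\,jT_j[v^{j-1}]+\sum_{j>L}a_jH_j(v),\qquad H_j(v)=j\bigl(T_j[v^{j-1}]-T_j[v^j]\,v\bigr).
\]
If $L=\infty$ this is $\nabla f$. Otherwise it can be evaluated in polynomial time from $k'$ and $a_1,\dots,a_L$. The field $V$ differs from $\nabla f$ by a radial vector of length at most $B_L$. Hence $V(v^*)=\Lambda'v^*$, where $\Lambda'=\sum_{j\le L}ja_jT_j[(v^*)^j]$ satisfies
\[
c_0\delta/2\le0.99\,\Lambda\le\Lambda'\le(\E J^2)^{1/2}.
\]
We claim that, for $v,v'\in\bbS$,
\begin{equation}\label{e:lip}
|QV(v)|\le\Lambda'/2,\qquad|QV(v)-QV(v')|\le\frac{\Lambda'}{10}\,|v-v'| .
\end{equation}

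Let $T$ be a symmetric tensor of order $j$, and let $e,e'$ be unit vectors orthogonal to $v$. The symmetrizations of $e\otimes v^{\otimes(j-1)}$ and $e\otimes e'\otimes v^{\otimes(j-2)}$ have squared norms $1/j$ and $(1+\langle e,e'\rangle^2)/(j(j-1))$. Consequently
\begin{equation}\label{e:sym}
|T[e,v^{j-1}]|\le\frac{\|T\|}{\sqrt j},\qquad|T[e,e',v^{j-2}]|\le\frac{\sqrt2\,\|T\|}{\sqrt{j(j-1)}} .
\end{equation}

Let $u\in U^\perp$ be a unit vector. The function $jT_j[u,v^{j-1}]$ is bounded by $j\|T_j[u]\|$. By \eqref{e:sym}, applied to $T_j[u]$, its derivative in the tangent direction $e$ is bounded by $j^{3/2}\|T_j[u]\|$. By \eqref{e:M} and the Cauchy--Schwarz inequality, the first sum in $V$ therefore contributes at most $A_L\sigma$ to $|QV|$ and to the norm of its derivative in the direction $e$.

Next, $|H_j|\le j\|T_j\|$, and the derivative of $H_j$ in the direction $e$ is
\[
j\bigl((j-1)T_j[e,v^{j-2}]-jT_j[e,v^{j-1}]\,v-T_j[v^j]\,e\bigr).
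\]
Its component along $v$ is $-jT_j[e,v^{j-1}]$. By \eqref{e:sym}, its component orthogonal to $v$ has length at most $(\sqrt2+1)j\|T_j\|$. The whole derivative thus has length at most $3j\|T_j\|$. So the second sum in $V$ contributes at most $B_L$ to $|QV|$, and at most $3B_L$ to its Lipschitz constant along great circles.

By \eqref{e:small}, $|QV|\le0.02\,\Lambda$, and $QV$ is $0.04\,\Lambda$-Lipschitz for the geodesic distance. That distance is at most $\pi/2$ times the Euclidean one, and \eqref{e:lip} follows.

\emph{Step 2: the algorithm.} Let $B=\{z\in U^\perp:|z|\le1/2\}$, and let $\Pi$ be the nearest point projection on $B$. For a unit vector $y\in U$ and $z\in B$ put
\[
v(y,z)=\sqrt{1-|z|^2}\;y+z\in\bbS .
\]
This map is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. Fix $\eta\in(0,1/2)$. Let $y$ range over an $\eta$-net of the unit sphere of $U$. Normalizing points of a cubic lattice gives such a net with at most $(C/\eta)^r$ points. Let $s$ range over a geometric grid of ratio $1+\eta$ covering $[(\E J^2)^{-1/2},\,2/(c_0\delta)]$. For each pair $(y,s)$, start from $z_0=0$ and iterate
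\[
z_{l+1}=\Psi(z_l),\qquad\Psi(z)=\Pi\bigl(s\,QV(v(y,z))\bigr),
\]
$N=\lceil\log_2(1/\eta)\rceil$ times. Then add $v(y,z_N)$ to the list.

\emph{Step 3: correctness.} The vector $z^*=Qv^*=QV(v^*)/\Lambda'$ lies in $B$ by \eqref{e:lip}. So $v^*=v(y^*,z^*)$ for a unit vector $y^*\in U$. Some pair satisfies $|y-y^*|\le\eta$ and $|s\Lambda'-1|\le\eta$. For this pair, \eqref{e:lip} shows that $\Psi$ is $\frac12$-Lipschitz on $B$ and that
\[
|\Psi(z^*)-z^*|\le\frac{s\Lambda'}{10}\,\eta+|s\Lambda'-1|\,|z^*|\le\eta .
\]
Hence $|z_N-z^*|\le2^{-N}+2\eta\le3\eta$, and $|v(y,z_N)-v^*|\le7\eta$. Since $|\nabla f|\le(\E J^2)^{1/2}$, the choice $7\eta=\vep/(1+(\E J^2)^{1/2})$ gives both (i) and (ii). The grid for $s$ has $O(\eta^{-1}\log(2/\delta))$ points, and the bounds on the length of the list and on the running time follow. $\Box$

\subsection*{Proof of Theorem \ref{thm:below}}

We reduce from the problem of finding, in a graph $G$ with clique number $\omega$, a clique of size at least $0.9\,\omega$. This problem is NP-hard \citep{arora1998}. Let $G$ have vertices $1,\dots,D$ and edge set $E$. By adding isolated vertices we may assume that $D$ is larger than any given constant and that $D+1$ is a perfect square. For $z\in\RR^D$ put
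\[
\cE(z)=\sum_iz_i^4+4\sum_{\{i,j\}\notin E}z_i^2z_j^2=2|z|^4-\sum_iz_i^4-4\sum_{\{i,j\}\in E}z_i^2z_j^2,
\]
where the pairs are unordered and $i\ne j$. We need three lemmas.

\begin{lemma}\label{l:clique}
The minimum of $\cE$ over unit vectors is $1/\omega$. If $|z|=1$, $\cE(z)\le1/\omega+O(D^{-7})$ and $D$ is large, then a clique of size at least $0.9\,\omega$ can be found in polynomial time from any $\hat z\neq0$ with $\bigl|\hat z/|\hat z|-z\bigr|\le1/50$.
\end{lemma}

\begin{proof}
Let $q=(z_i^2)_{i\le D}$. The theorem of \citet{motzkin1965} gives
\[
\sum_iq_i^2+2\sum_{\{i,j\}\notin E}q_iq_j\ge1/\omega
\]
for every probability vector $q$. Hence $\cE\ge1/\omega$, with equality when $q$ is uniform on a maximum clique.

Suppose that $\cE(z)\le1/\omega+\eta$ with $0<\eta=O(D^{-7})$. Then $2\sum_{\{i,j\}\notin E}q_iq_j\le\eta$. So $K=\{i:q_i\ge\sqrt\eta\}$ is a clique, and it carries mass at least $1-D\sqrt\eta$. If $q^K$ is the uniform distribution on $K$, expanding the square gives
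\[
|q-q^K|^2+\frac1{|K|}-\frac1\omega\le\eta+2D\sqrt\eta=O(D^{-5/2}).
\]
For large $D$ this forces $|K|=\omega$ and $\|q-q^K\|_1\le1/100$.

The vector $\hat q=(\hat z_i^2/|\hat z|^2)_i$ satisfies $\|\hat q-q\|_1\le2/50$, and hence $\|\hat q-q^K\|_1\le1/20$. The set $S=\{i:\hat q_i\ge1/(2\omega)\}$ therefore has $|S\triangle K|\le\omega/10$. Delete nonadjacent pairs from $S$ until none is left. Each deleted pair contains a vertex outside $K$, so the remaining clique has at least $|S\cap K|-|S\setminus K|\ge0.9\,\omega$ vertices. Since $\omega$ is unknown, we try each of its $D$ possible values.
\end{proof}

\begin{lemma}\label{l:gadget}
One can construct in polynomial time a list of rational points in the unit ball of $\RR^D$, with repetitions, such that a uniformly chosen entry $Y$ satisfies $\E\langle Y,z\rangle=\E\langle Y,z\rangle^3=0$ and
\[
\E\langle Y,z\rangle^2=\sigma_2|z|^2,\qquad\E\langle Y,z\rangle^4=\sigma_4\bigl((D+2)|z|^4-\cE(z)\bigr)
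\]
for all $z$, where $\sigma_2\ge D^{-3}$ and $\sigma_4\ge D^{-6}$.
\end{lemma}

\begin{proof}
Let $\epsilon_1,\dots,\epsilon_D$ be four-wise independent uniform signs. They can be realized on a uniform sample space that is constructible in polynomial time \citep{alon1986}. Choose a set $I$ of vertices independently of the signs, with probabilities proportional to the following integer weights. Each edge has weight $2$, each singleton $\{i\}$ has weight $2(D-\deg i)+3$, and the full vertex set has weight $D$. The total weight $w_0$ is at most $3D^2$.

Put $Y_i=D^{-1}\epsilon_i\one\{i\in I\}$. The first and third moments vanish, and $w_0D^2\,\E\langle Y,z\rangle^2=(3D+3)|z|^2$. Finally,
\begin{align*}
w_0D^4\,\E\langle Y,z\rangle^4&=(2D+3)\sum_iz_i^4+12\sum_{\{i,j\}\in E}z_i^2z_j^2+D\Bigl(3|z|^4-2\sum_iz_i^4\Bigr)\\
&=3\bigl((D+2)|z|^4-\cE(z)\bigr).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:lift}
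Let $\xi_1,\dots,\xi_n$ be rational points of the closed unit ball. One can construct in polynomial time rational unit vectors $x_i=\xi_i+u_i$, where the $u_i$ are nonnegative and are supported on disjoint blocks of new coordinates. The vectors $\phi(x_i)-\phi(\xi_i)$ are pairwise orthogonal and have norm at most one.
\end{lemma}

\begin{proof}
Write $1-|\xi_i|^2=N_1/N_2^2$ with integers $N_1\ge0$ and $N_2\ge1$. Every power of two is a sum of at most two squares, so the binary expansion of $N_1$ expresses it as a short sum of squares. This gives $u_i$. Since $\langle x_i,\xi_l\rangle=\langle\xi_i,\xi_l\rangle$ for all $i$ and $l$, the inner product of the $i$th and $l$th differences is $k(\langle x_i,x_l\rangle)-k(\langle\xi_i,\xi_l\rangle)$. This is zero for $i\ne l$, and at most one for $i=l$.
\end{proof}

We turn to the reduction. Put $h=D^{-13}$. Constants below, including those implied by $O(\cdot)$, depend only on $R$, $m$ and $\tau$. Errors in operators are measured in operator norm.

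\emph{Step 1: the sample.} Suppose first that $m\ge2$. Adjoin to $\RR^D$ new coordinate vectors $e$ and $e_3,\dots,e_m$, and take $\rho_1,\rho_2,\beta_1,\beta_2,g,F,t_0$ from Proposition~\ref{pr:ring}. Put
\[
p_1=\rho_1e,\qquad p_2=\rho_2e,\qquad p_a=\rho_1e+\tfrac12(1-\rho_1)e_a\ \text{ and }\ \beta_a=0\quad(3\le a\le m).
\]
For a vector $v$ we write $t=\langle v,e\rangle$, and we write $z$ for its component in $\RR^D$. If $m=1$, we adjoin nothing and put $p_1=0$, $\rho_1=t=t_0=0$, $\beta_1=1$, $g=\phi(0)$ and $F\equiv k(0)$. Then $F(t_0)/\|g\|=\tau_1$.

In both cases
\begin{equation}\label{e:g}
g=\sum_{a=1}^m\beta_a\phi(p_a),\qquad g(p_a)=k(0)\ \text{ for all }a,\qquad F(t_0)>\tau\|g\| .
\end{equation}
The $p_a$ are affinely independent, so the Gram matrix $\Gamma$ of the $\phi(p_a)$ is positive definite. It does not depend on the graph.

Let $\xi$ equal $p_1+hY$ with probability $1/m$, and $p_a$ with probability $1/m$ for each $a\ge2$. List rational points $\xi_1,\dots,\xi_{n-1}$ whose empirical law is the law of $\xi$, with $n$ polynomial in $D$ and $n\ge h^{-10}$. Add $\xi_n=0$, and let $x_1,\dots,x_n$ be given by Lemma~\ref{l:lift}. This is the sample. Its construction involves only finitely many rational constants that depend on the kernel.

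\emph{Step 2: the principal components.} Consider the two operators from $\RR^n$ to $\cF$ with columns $n^{-1/2}\phi(x_i)$ and $n^{-1/2}\phi(\xi_i)$. They have norm at most one, and by Lemma~\ref{l:lift} they differ by at most $n^{-1/2}$. Hence
\[
\sC_n=\E\,\phi(\xi)\otimes\phi(\xi)+O(h^5)=\frac1m\sum_{a=1}^m\psi_a\otimes\psi_a+W+O(h^5),
\]
where $\psi_1=\E\phi(p_1+hY)$, $\psi_a=\phi(p_a)$ for $a\ge2$, and
\[
W=\frac1m\,\E\,\chi\otimes\chi,\qquad\chi=\phi(p_1+hY)-\psi_1 .
\]
On a ball of radius $\rho<1$, the map $\phi$ is Lipschitz with constant $(\E J^2\rho^{2J-2})^{1/2}<\infty$. So $\|\chi\|=O(h)$ and $W=O(h^2)$.

Let $y\in\RR^D$ with $|y|\le1$. Since $\E Y=0$,
\[
\psi_1(p_1+hy)=\E k\bigl(\rho_1^2+h^2\langle Y,y\rangle\bigr)=k(\rho_1^2)+O(h^4),
\]
while $\psi_a(p_1+hy)=k(\langle p_a,p_1\rangle)$ for $a\ge2$. This has two consequences. The Gram matrix of the $\psi_a$ is $\Gamma+O(h^4)$. Also $\langle\chi,\psi_a\rangle=O(h^4)$, so that $\|W\psi_a\|=O(h^5)$.

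Let $P$ be the orthogonal projection on the span of the $\psi_a$. We conclude that $WP=O(h^5)$ and
\[
\sC_n=\frac1m\sum_{a=1}^m\psi_a\otimes\psi_a+(I-P)W(I-P)+O(h^5).
\]
The first term on the right has $m$ eigenvalues bounded below by a positive constant, and its range is that of $P$. The second acts on the orthogonal complement and is $O(h^2)$. By Weyl's inequality, $\lambda_m-\lambda_{m+1}$ is bounded below by a positive constant. The $\sin\Theta$ theorem \citep{davis1970} then gives $\cP_m=P+O(h^5)$.

Since $x_n$ is orthogonal to all the $\xi_i$, we have $\langle\psi_a,\phi(x_n)\rangle=k(0)$ for every $a$. Comparing the normal equations for $P\phi(x_n)$ with \eqref{e:g} gives
\[
f=\cP_m\phi(x_n)=\sum_{a=1}^m\beta_a'\psi_a+O(h^5),\qquad\beta_a'=\beta_a+O(h^4).
\]
In particular $\|f-g\|=O(h)$. So $\fit(f)\ge\tau$ for large $D$, and the sample is of the required kind.

\emph{Step 3: the preimages.} Expand $\psi_1(v)=\E k(\rho_1t+h\langle Y,z\rangle)$ to fourth order in $h$ and apply Lemma~\ref{l:gadget}. Uniformly in $v\in\bbS$,
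\begin{equation}\label{e:expansion}
\begin{split}
f(v)={}&\sum_{a=1}^m\beta_a'k(\langle p_a,v\rangle)+\frac{\beta_1'h^2\sigma_2}{2}\,k''(\rho_1t)\,|z|^2\\
&+\frac{\beta_1'h^4\sigma_4}{24}\,k^{(4)}(\rho_1t)\bigl((D+2)|z|^4-\cE(z)\bigr)+O(h^5).
\end{split}
\end{equation}
The three displayed terms are $F(t)+O(h^4)$, $O(h^2)$ and $O(h^4)$, because $|\langle Y,z\rangle|\le1$. The factors $\beta_1'$, $k''(\rho_1t)$ and $k^{(4)}(\rho_1t)$ are bounded below by positive constants.

Let $v\in\bbS$ satisfy $f(v)\ge\max_\bbS f-h^5$. This includes every $(1/n)$-preimage, and in particular every preimage. We read \eqref{e:expansion} at three scales.

First, $F(t)\ge F(t_0)-O(h^2)$. By the uniqueness of $t_0$, this gives $|t|\le(1+t_0)/2$ for large $D$. (For $m=1$ we have $t=0$.)

Second, compare $v$ with a unit vector that has the same $t$ and has all its remaining mass in $\RR^D$. This gives $1-t^2-|z|^2=O(h^2D^3)$. Hence $|z|\ge c_1$ for a constant $c_1>0$.

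Third, rotate $z$ to the direction of a minimizer of $\cE$, leaving the other coordinates of $v$ fixed. Among the explicit terms of \eqref{e:expansion}, only $\cE(z)$ changes. Therefore
\[
\cE(z/|z|)\le1/\omega+O(hD^6)=1/\omega+O(D^{-7}).
\]

Choose $\vep_0\le c_1/100$ and smaller than the eigenvalue gap found in Step~2. If $|\hat v-v|\le\vep_0$, then the component $\hat z$ of $\hat v$ in $\RR^D$ satisfies $\bigl|\hat z/|\hat z|-z/|z|\bigr|\le2\vep_0/c_1\le1/50$. An algorithm for (i) or (ii) returns at least one such $\hat v$. We apply Lemma~\ref{l:clique} to every point returned and keep the largest clique. This solves the NP-hard problem.

Finally, let $m\ge2$. The reflection of $\RR^D\oplus\RR e$ that exchanges $e$ and $(D+1)^{-1/2}(1,\dots,1)$ is rational. It maps $\rho_1e$, $\rho_2e$ and $\rho_1e+hY$ to vectors whose $D+1$ coordinates are at least $\rho_1(D+1)^{-1/2}-h>0$. All other coordinates of the sample are already nonnegative, and the problem is invariant under orthogonal maps. This proves the last assertion. $\Box$

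\subsection*{Proof of Theorem \ref{thm:gauss}}

(i) We reduce to a polynomial problem in $O(1/\delta)$ variables. We then use the theorem of \citet{renegar1992}: the solvability of a fixed number of real polynomial inequalities of degree at most $N\ge2$ in $q$ variables can be decided in $N^{O(q)}$ operations. Its combination with Taylor truncation follows \citet{lee2021}.

Normalize $\|f\|=1$ and let $v^*$ be a preimage. For the Gaussian kernel, $f$ extends to an entire function. Let $K=(\E(1+J^2)256^J)^{1/2}$. By \eqref{e:M} and the Cauchy--Schwarz inequality,
\[
|f(v)|\le K,\qquad|Q\nabla f(v)|\le K\sigma\qquad(v\in\mathbb C^d,\ |v|\le16).
\]
Take $r=\lceil K^2/(c_0^2\delta)\rceil$ and $b=K\sqrt{(\mu+\delta)/r}$. By \eqref{e:sigma}, $K\sigma\le b\le\Lambda$. The map $H=Q\nabla f/b$ is thus bounded by one on the complex ball of radius $16$. By Cauchy's estimate it is $\frac18$-Lipschitz on the ball of radius $8$.

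Let $p=(y,\zeta)$ belong to the complexification of $U\times\RR$, with $|p|<4$. The map
\begin{equation}\label{e:chart}
z\longmapsto\zeta H(y+z)
\end{equation}
sends the ball $|z|\le4$ of the complexification of $U^\perp$ into itself, and it is a $\frac12$-contraction there. Its iterates starting from $0$ converge uniformly in $p$. So its fixed point $z(p)$ is holomorphic in $p$, and it is real for real $p$. Put $v(p)=y+z(p)$. The equation $\nabla f(v^*)=\Lambda v^*$ shows that
\[
v^*=v(p^*),\qquad p^*=(v^*-Qv^*,\ b/\Lambda),\qquad|p^*|\le\sqrt2 .
\]

The functions $\Phi(p)=f(v(p))$ and $\Sigma(p)=\sum_iv_i(p)^2-1$ are holomorphic and bounded by a constant on $|p|<4$. Their homogeneous Taylor terms of degree $j$ are therefore $O(2^{-j})$ on $|p|\le2$. Given a small $\eta>0$, their Taylor polynomials $\Phi_N$ and $\Sigma_N$ of degree $N=O(\log(1/\eta))$ approximate them within $\eta$ on $|p|\le2$.

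To compute these polynomials, iterate \eqref{e:chart} $N$ times in the ring of power series in $p$ truncated at degree $N$. Each iteration fixes one more degree, because of the factor $\zeta$. The functions $f$ and $H$ are sums of $n$ exponentials of linear forms, and $y+z$ has no constant term, so each substitution is a finite computation. The total cost is $\poly(n,d)N^{O(r)}$.

The real set $\{|p|\le2,\ |\Sigma_N(p)|\le\eta\}$ contains $p^*$. By bisection and Renegar's theorem we find a level $\ell\ge\Phi_N(p^*)-\eta$ such that
\[
\Omega=\{p:\ |p|\le2,\ |\Sigma_N(p)|\le\eta,\ \Phi_N(p)\ge\ell\}
\]
is nonempty. Next we find a point $\hat p$ within $\eta$ of $\Omega$. To do so, we repeatedly cover a ball that meets $\Omega$ by $2^{O(r)}$ balls of half the radius, and keep one that still meets $\Omega$. Each such test adds just one quadratic inequality.

By Cauchy's estimate, $v(\cdot)$ has a bounded Lipschitz constant on $|p|\le3$. Hence $|v(\hat p)|=1+O(\eta)$ and $f(v(\hat p))\ge f(v^*)-O(\eta)$. We compute $v(\hat p)$ within $\eta$ by iterating \eqref{e:chart}, and we normalize the result. This is an $\vep$-preimage when $\eta$ is a small constant times $\vep$. The cost is $\poly(n,d)N^{O(r)}$, as claimed.

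\medskip
(ii) Under the exponential time hypothesis there is $c'>0$ such that the clique number of a graph on $D$ vertices cannot be computed in time $2^{c'D}\poly(D)$ \citep{ipz2001}. We keep the notation $e$, $t$, $z$ and $\cE$ of the previous proof. Constants now depend only on $\gamma$. Let
\[
g=\phi(e)-\frac1{1+2\gamma}\,\frac{d}{d\rho}\phi(\rho e)\Big|_{\rho=1},\qquad g(v)=F(t)=\frac{1+2\gamma(1-t)}{1+2\gamma}\,e^{2\gamma(t-1)} .
\]
Then $F$ increases on $[-1,1]$ and $F'(1)=0$. Also $\|g\|^2=\E\bigl(1-J/(1+2\gamma)\bigr)^2=\tau_*^2=g(e)$.

A form of degree $j$ with symmetric coefficient tensor $T$ is an element of $\cF$ of norm $\|T\|/\sqrt{a_j}$. So we may define
\[
f_0=g+\eta\,\phi(e)+2\gamma\eta\,|z|^2-D^{-2}\cE(z),\qquad\eta=c_2/D,
\]
where $c_2>0$ is a small rational constant. The last two terms are orthogonal to each other and to the first two. Their squared norms are $O(\eta^2D)$ and $O(D^{-2})$. Thus $f_0(e)=\tau_*^2+\eta$ and $\|f_0\|^2=\tau_*^2(1+2\eta)+O(\eta^2D+D^{-2})$. Since $\tau_*^{-2}=1+2\gamma$,
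\begin{equation}\label{e:margin}
\frac{f_0(e)}{\|f_0\|}=\tau_*(1+2\gamma\eta)+O(\eta^2D+D^{-2})\ge\tau_*(1+\gamma\eta)
\end{equation}
when $c_2$ is small and $D$ is large.

On the unit sphere, with any number of additional coordinates,
\[
f_0(v)\le f_0(e)+2\gamma\eta|z|^2 .
\]
At a point with $t=1-s$ and $|z|^2=2s-s^2$ we have $f_0(v)\ge f_0(e)+2\gamma\eta s-O(s^2)$. Hence $\max_\bbS f_0\ge f_0(e)+c\eta^2$ for a constant $c>0$. It follows that any $v\in\bbS$ with $f_0(v)\ge\max_\bbS f_0-O(D^{-7})$ has $|z|^2\ge c_3/D$ for a constant $c_3>0$. Rotating $z$ as before gives
\[
0\le\cE(z/|z|)-1/\omega=O(D^{-3}),
\]
and for large $D$ this determines $\omega$.

It remains to replace $f_0$ by a rational kernel expansion. Every monomial of degree at most four is a constant multiple of a partial derivative of $\phi$ at $0$. So $f_0$ is a combination of $O(D^2)$ derivatives of $\phi$, of order at most four, at the points $0$ and $e$. The coefficients are bounded and can be approximated efficiently. The derivatives of $\phi$ up to order five are bounded on the unit ball, uniformly in the dimension.

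Replace each derivative by a difference quotient with step $D^{-10}$, taken one-sided at $e$, and round the coefficients. This gives a vector $\sum_lc_l\phi(\xi_l)$ within $O(D^{-8})$ of $f_0$, with rational $c_l$, rational $\xi_l$ in the closed ball, and $\sum_l|c_l|=O(D^{42})$. Now repeat each $\xi_l$ exactly $D^{100}$ times, apply Lemma~\ref{l:lift}, and replace $\phi(\xi_l)$ by the average of the corresponding $\phi(x_i)$. By orthogonality, each average is within $D^{-50}$ of $\phi(\xi_l)$.

We have obtained, in polynomial time, a kernel expansion $f$ with $\|f-f_0\|=O(D^{-8})$. By \eqref{e:margin} it has margin $\delta=c_4/D$ for a rational constant $c_4>0$, and any $D^{-7}$-preimage of it determines $\omega$. An algorithm as in (ii) with $c=c'c_4$ would therefore compute $\omega$ in time $2^{c'D}\poly(D)$. $\Box$

\end{document}
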